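\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,parskip,hyperref}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\DPSG}{\textit{DP-ShuffleG}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Private Shuffled Gradient Methods Are Optimal\\ Without Public Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private convex empirical risk minimization by noisy gradient steps that pass through the data in a fixed or shuffled order (\DPSG). For $n$ samples in dimension $d$, Jiang, Sharma, Wu and Joshi stated the excess risk bound $\widetilde O((d/(n\eps^2))^{2/3})$ and conjectured that the method is inherently worse than DP-SGD. We show that its worst-case excess risk after $K$ epochs, in their range of step sizes, is $\widetilde\Theta(K^{-2/3}+\sqrt d/(n\eps))$. This holds for every $K$ and every order, even a public one. With a noise level that decreases across epochs, the risk reaches the optimal $O(\sqrt{d\log(1/\delta)}/(n\eps))$. The main tool is a new privacy amplification theorem: a sample is also protected by the noise injected \emph{before} it is used, so even the last sample of an epoch gains a factor of $n$. We also correct and strengthen their convergence theorem, whose noise term is false as stated, and determine how much public data can help in the worst case.
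\end{abstract}

\section{Introduction}

Empirical risk minimization (ERM) is a basic task in learning under differential privacy (DP)~\cite{dmns}. Each of $n$ private records defines a convex, smooth and Lipschitz loss $f_i$ on $\R^d$. Given a convex regularizer $\psi$, we want an $(\eps,\delta)$-DP approximate solution of
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \Phi(x)=F(x)+\psi(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
For the usual range of $\delta$, the best possible excess risk is of order
\[
\gamma=\frac{\sqrt{d\log(1/\delta)}}{n\eps},
\]
and DP-SGD attains it up to logarithms~\cite{bst,su}. DP-SGD samples afresh at every step. Implementations more often sweep through the data, and the privacy analysis of DP-SGD does not cover them~\cite{chua}.

Jiang, Sharma, Wu and Joshi~\cite{jswj} analyzed the sweeping method, which they call \DPSG. Their main theorem is a convergence bound for a framework that also allows public samples. From it they derive the risk $\widetilde O((\sqrt n\gamma)^{4/3})$. They conjecture that a gap to DP-SGD is inherent, and they ask for a matching lower bound. So the first question is still open:

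\fbox{\parbox{0.97\textwidth}{\textit{How much excess risk does privacy add to a shuffled gradient method run for $K$ epochs?}}}

The obstacle is the last sample of an epoch. Privacy amplification by iteration (PABI)~\cite{fmtt} hides a gradient behind the noise of later steps, and the last sample has no later steps. We hide it behind the noise of earlier steps. The gradient is evaluated at a point that depends on this earlier noise, so it is not known in advance. By smoothness, however, it can be forecast from the current iterate, and the forecast improves as the step approaches. We spread the forecast over the remaining steps and revise it as we go.

\textbf{Excess Risk for Private Shuffled Gradient Methods.}
The answer is that privacy adds only the unavoidable term $\gamma$. Table~\ref{tab:main} compares this with what earlier privacy bounds give. Its first row needs a warning: the convergence theorem of~\cite{jswj} understates the effect of the noise, and Proposition~\ref{prop:counter} is a counterexample to it.

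\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Analysis of \DPSG & Excess risk\\
\hline
Stated in~\cite{jswj}, for their choice of $K$ & $(\sqrt n\gamma)^{4/3}$\\
Privacy lemma of~\cite{jswj}, with Theorem~\ref{thm:conv} & $K^{-2/3}+\gamma\sqrt n$\\
Multi-epoch PABI~\cite{fmtt,at,kr}, with Theorem~\ref{thm:conv} & $K^{-2/3}+\gamma\sqrt{1+n/K}$\\
\hline
This work, upper bound (Theorem~\ref{thm:risk}) & $K^{-2/3}+\gamma$\\
This work, lower bound (Theorem~\ref{thm:lower}) & $K^{-2/3}+\gamma$\\
\hline
\end{tabular}
\caption{Bounds for an arbitrary order and $\gamma\le1$, without logarithms and problem constants.}
\label{tab:main}
\end{table}

Public samples were introduced in~\cite{jswj} to narrow the gap to DP-SGD. Since there is no gap, their role must be reconsidered:

\fbox{\parbox{0.97\textwidth}{\textit{Once the noise is calibrated correctly, what can public samples still gain?}}}

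\textbf{Our Contributions:}
\begin{enumerate}
\item \textbf{Convergence of the generalized framework.} Theorem~\ref{thm:conv} replaces the main theorem of~\cite{jswj}. It has the correct noise term and allows any closed convex regularizer. It needs neither strong convexity nor a smoothness condition on the surrogate error.
\item \textbf{Amplification by earlier iterations.} Theorem~\ref{thm:epoch} divides the privacy loss of an epoch by $n$ at every position, at the price of a small additive term. It does not use convexity, and it is tight up to a logarithm for constant R\'enyi orders.
\item \textbf{The privacy--convergence trade-off.} Theorems~\ref{thm:risk} and~\ref{thm:lower} match up to logarithms for every $K$. They rule out any polynomial gap to DP-SGD and give the lower bound requested in~\cite{jswj}.
\item \textbf{The value of public data.} Theorem~\ref{thm:public} shows that the better of private-only and public-only training is minimax optimal, up to the dependence on $\delta$.
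\end{enumerate}

\subsection{Related Work}

\textbf{Shuffled gradient methods.}
The epoch-wise proximal method is studied in~\cite{mkr}. Liu and Zhou~\cite{lz} proved its last-iterate rates, using an idea of Zamani and Glineur~\cite{zg}. Our one-epoch estimate follows~\cite{lz,jswj}, and our potential function recasts the idea of~\cite{zg} through the Moreau envelope. Non-private lower bounds appear in~\cite{ss,cly}. Recent non-private analyses of random reshuffling allow larger steps than we do~\cite{liu26,cz,lgh}. We do not improve those results.

\textbf{PABI.}
Feldman et al.~\cite{fmtt} introduced PABI and analyzed $n$ cyclic epochs. Later work treats bounded domains, strong convexity, proximal steps and nonconvex losses~\cite{at,ys,bsa,kr,cl}. For a fixed order, these arguments hide a gradient using only the noise of its own and later steps. The last step is therefore not amplified, which causes the factor $\sqrt{1+n/K}$ in Table~\ref{tab:main}. We remove this factor without changing the algorithm. Like~\cite{bsa}, we compare two runs by shifting the noise. The new feature is that our shift starts before the runs differ. Steinke et al.~\cite{heur} proposed, as a heuristic, to account for the last iterate as if the losses were linear. Theorem~\ref{thm:epoch} justifies this for a fixed-order epoch with small steps.

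\textbf{Amplification by shuffling.}
A secret, uniformly random order also amplifies privacy, and gives guarantees close to those of sampling in suitable regimes~\cite{fmt}. It gives nothing for a fixed or public order. The negative results of~\cite{chua,ev} concern an adversary who sees every noisy gradient, so they do not conflict with ours.

\textbf{Using public data.}
Lower bounds showing that one of the two datasets may as well be discarded are known for identically distributed data~\cite{lowy,ullah}, and for Gaussian models under distribution shift~\cite{stu}. Theorem~\ref{thm:public} is an analogue for the dissimilarity measure of~\cite{jswj}. Its lower bound is a standard padding of the instance in~\cite{bst}.

\section{Problem Formulation}

\textbf{Notation.}
Norms are Euclidean, $H_n=\sum_{i\le n}1/i$, and $\lambda=\log(1/\delta)$. The symbol $\lesssim$ hides absolute constants. We assume $\eps\le1$ and $\delta\le1/e$. We fix a minimizer $x^*$ of~\eqref{eq:problem}, write $\Phi^*=\Phi(x^*)$, and let $R\ge\|x_1-x^*\|$ for the initial point $x_1$.

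\begin{definition}[DP and R\'enyi DP~\cite{dmns,mironov}]
Two datasets are adjacent if they differ in one record. Let $P,Q$ be the output laws of an algorithm on adjacent datasets. The algorithm is $(\eps,\delta)$-DP if always $P(S)\le e^\eps Q(S)+\delta$ for all events $S$. For $\alpha>1$, it is $(\alpha,\rho)$-RDP if always
$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_P(dP/dQ)^{\alpha-1}\le\rho$.
\end{definition}

RDP parameters add under adaptive composition, and $(\alpha,\rho)$-RDP implies $(\rho+\lambda/(\alpha-1),\delta)$-DP~\cite{mironov}.

Epoch $k$ visits the data in the order $\pi^{(k)}$. The orders may have any joint law that is independent of the data and the noise. This covers one fixed order (IG), one random order (SO), and a new random order in each epoch (RR). The regularizer and all parameters are chosen independently of the private data. The \emph{empirical excess risk} of the output $x_{K+1}$ is
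\[
\risk=\E\,\Phi(x_{K+1})-\Phi^*.
\]

\section{Generalized Shuffled Gradient Framework}

Algorithm~\ref{alg} is the framework of~\cite{jswj}. \DPSG\ is the case $n_k=n$ with a constant noise level. Throughout, $h=n\eta$ is the total step size of an epoch.

\begin{algorithm}[h]
\caption{Generalized shuffled gradient framework~\cite{jswj}}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $x_1$, step size $\eta$, noise levels $\sigma_1,\dots,\sigma_K$, numbers of private steps $n_1,\dots,n_K$.
\FOR{$k=1,\dots,K$}
\STATE Let $\ell^{(k)}_i=f_{\pi^{(k)}_i}$ for $i\le n_k$, and let $\ell_i^{(k)}$ be a prescribed public loss for $i>n_k$.
\STATE $y_1\leftarrow x_k$
\FOR{$i=1,\dots,n$}
\STATE $y_{i+1}\leftarrow y_i-\eta\big(\nabla\ell^{(k)}_i(y_i)+\sigma_k\xi^{(k)}_i\big)$, with a fresh $\xi_i^{(k)}\sim\mathcal N(0,I_d)$
\ENDFOR
\STATE $x_{k+1}\leftarrow\argmin_x\ \psi(x)+\|x-y_{n+1}\|^2/(2h)$
\ENDFOR
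\STATE \textbf{return} $x_{K+1}$
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions and Notation}

The first two assumptions apply to the loss of every possible record, private or public.

\begin{assumption}[Convexity and smoothness]\label{ass:smooth}
Each loss is convex on $\R^d$ and has an $L$-Lipschitz gradient, where $L>0$.
\end{assumption}
\begin{assumption}[Lipschitz continuity]\label{ass:lip}
Each loss has gradient norm at most $G$ everywhere.
\end{assumption}
\begin{assumption}[Regularizer]\label{ass:reg}
The function $\psi:\R^d\to\R\cup\{+\infty\}$ is proper, closed and $\mu$-strongly convex, where $\mu=0$ is allowed.
\end{assumption}

We measure the effect of the order by
\[
V=\max_k\frac1{n^3}\sum_{i=1}^{n-1}\E\Big\|\sum_{j\le i}\nabla f_{\pi^{(k)}_j}(x^*)\Big\|^2 .
\]
Let $\sigma_{\rm any}^2=\frac1n\sum_i\|\nabla f_i(x^*)\|^2$. Cauchy--Schwarz gives $V\le\sigma_{\rm any}^2/2$ for every order. For SO and RR, the variance formula for sampling without replacement gives $V\le\sigma_{\rm any}^2/(2n)+\|\nabla F(x^*)\|^2/3$.

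\subsection{Dissimilarity Measure}

We use the partial-sum measure of~\cite{jswj}.

\begin{assumption}\label{ass:dis}
For all $k$, $i$ and $x$, and every order that can occur,
\[
\Big\|\sum_{j\le i}\big(\nabla\ell_j^{(k)}(x)-\nabla f_{\pi_j^{(k)}}(x)\big)\Big\|\le C_i^{(k)}.
\]
\end{assumption}

Put $\Delta_k=C_n^{(k)}/n$ and $\Gamma_k=n^{-3}\sum_{i<n}(C_i^{(k)})^2$. Both are zero in a fully private epoch.

\subsection{Convergence}

Epoch $k$ enters the bound with the weight
\[
\theta_k=\Big(\sum_{l=0}^{K-k}(1+\mu h)^l\Big)^{-1}\le\frac1{K+1-k}.
\]

\begin{theorem}[Convergence of the generalized framework]\label{thm:conv}
Under Assumptions~\ref{ass:smooth}, \ref{ass:reg} and~\ref{ass:dis}, if $hL\le1/(4\sqrt{H_K})$, then
\[
\risk\le
\underbrace{\frac{\theta_1R^2}{h}}_{\text{Initialization}}
+\underbrace{10h^2L\sum_{k=1}^K\theta_k(V+\Gamma_k)}_{\text{Order of the samples}}
+\underbrace{4\eta d\sum_{k=1}^K\theta_k\sigma_k^2}_{\text{Noise}}
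+\underbrace{\sum_{k=1}^K\frac{h\Delta_k^2}{(1+\mu h)^{K+1-k}}}_{\text{Dissimilarity}} .
\]
The last term is at most $\min\{hK,1/\mu\}\max_k\Delta_k^2$.
\end{theorem}

The proof is in Appendix~\ref{app:conv}.

\textbf{Comparison with~\cite{jswj}.}
Their Theorem~3.7 requires a twice differentiable $\psi$. With public data it also requires $\mu\ge L_H+\beta$, where $\beta>0$ and $L_H$ is the smoothness of the difference between the target and surrogate objectives. We need neither condition. Apart from the noise term, each of our terms is at most a constant times theirs. For $\ell_1$ regularizers and constraints, their Appendix~G has an extra error proportional to $d\sigma^2$ that does not shrink with $\eta$, and asks whether it can be removed. Theorem~\ref{thm:conv} removes it.

\textbf{Impact of noise and dissimilarity.}
For constant noise, the noise term in~\cite{jswj} is $hL\cdot\eta d\sigma^2H_K$. The factor $hL$ cannot be there.

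\begin{proposition}\label{prop:counter}
Let $f_i=0$, $\psi=\frac\mu2\|\cdot\|^2$, $x_1=0$, $\sigma_k=\sigma$ and $1/K\le\mu h\le1$. Suppose that every step uses the loss $\langle a,\cdot\rangle$, so that $\Delta_k=\|a\|$. (The case $a=0$ is \DPSG.) Then
\[
\risk\ge\frac{\eta d\sigma^2}8+\frac{\|a\|^2}{8\mu}.
\]
\end{proposition}

So our noise term is sharp up to $H_K$, and our dissimilarity term is sharp up to a constant. For $a=0$, $L=\mu=1$ and $h=1/K$, Theorem~3.7 of~\cite{jswj} would give $\risk\lesssim\eta d\sigma^2H_K/K$, which is false for large $K$. The error is in their Appendix~D.3, where the bound on the Jacobian of the iterate with respect to the noise omits the leading term $-\eta I_d$.

\section{Private Shuffled Gradient Methods}

In this section $n_k=n$ for all $k$. The proofs are in Appendix~\ref{app:private}.

\textbf{Privacy of one epoch.}
The per-epoch RDP bound of~\cite{jswj} is $2\alpha G^2/\sigma^2$. In the range of step sizes that their convergence analysis already requires, much more is true.

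\begin{theorem}[Amplification at every position]\label{thm:epoch}
Let $g_i,g_i':\R^d\to\R^d$, $i\le n$, be $L$-Lipschitz maps of norm at most $G$, with $g_i=g_i'$ except at one index $j$. From a common starting point, run
\[
y_{i+1}=y_i-\eta(g_i(y_i)+\sigma\xi_i),\qquad y'_{i+1}=y'_i-\eta(g'_i(y'_i)+\sigma\xi_i),
\]
with independent $\xi_i\sim\mathcal N(0,I_d)$. If $\alpha>1$ and $16\alpha\eta L\sqrt{H_n}\le\tau\le1$, then
\[
D_\alpha(y_{n+1}\|y'_{n+1})\le(1+\tau)^2(1+4hL)^2\,\frac{2\alpha G^2}{n\sigma^2}+\frac{64}{\tau}\,\alpha d\eta^2L^2H_n .
\]
\end{theorem}

For $hL\le1/4$ and $\alpha\le n/(4\sqrt{H_n})$, the choice $\tau=1$ gives
\[
D_\alpha(y_{n+1}\|y'_{n+1})\le\frac{32\alpha G^2}{n\sigma^2}+\frac{4\alpha dH_n}{n^2}.
\]
As $\eta\to0$ and then $\tau\to0$, the bound of the theorem tends to $2\alpha G^2/(n\sigma^2)$. This is the exact loss of one full-batch step with the same total noise. The theorem also covers clipped gradients of smooth nonconvex losses, since clipping is $1$-Lipschitz. In this generality both terms are needed.

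\begin{proposition}\label{prop:tight}
Let $n\ge2$ and $hL\le1/4$. In the setting of Theorem~\ref{thm:epoch}, some linear losses have $D_\alpha=2\alpha G^2/(n\sigma^2)$, and some smooth nonconvex losses have $D_\alpha\ge\frac1{40}\min\{d\eta^2L^2,G^2/\sigma^2\}$.
\end{proposition}

\textbf{Privacy of $K$ epochs.}
Let $m$ be the number of released iterates. Thus $m=1$ if only $x_{K+1}$ is released, and $m=K$ if all of $x_2,\dots,x_{K+1}$ are. In both cases the orders may be released too.

\begin{lemma}\label{lem:privacy}
Under Assumptions~\ref{ass:smooth}--\ref{ass:reg}, if $hL\le1/4$ and $16\alpha\eta L\sqrt{H_n}\le1$, the release is $(\alpha,\rho)$-RDP with
\[
\rho=72\alpha\Big(\frac{G^2}n\sum_{k=1}^K\frac1{\sigma_k^2}+md\eta^2L^2H_n\Big).
\]
\end{lemma}

\textbf{Empirical excess risk.}
We consider two noise schedules, both allowed by the framework:
\begin{equation}\label{eq:noise}
\text{constant: }\ \sigma_k^2=\frac{900G^2\lambda}{n\eps^2}\,K,\qquad
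\text{tapered: }\ \sigma_k^2=\frac{900G^2\lambda}{n\eps^2}\sum_{l=1}^K\sqrt{\frac{\theta_l}{\theta_k}} .
\end{equation}
The constant variance is smaller than that of~\cite{jswj} by a factor of order $n$. Put
\[
\Lambda=4\sqrt{H_K}+48\gamma\sqrt{H_n(m+\lambda/d)} .
\]
For $m=1$ and $\gamma\le1$, this is a logarithmic factor. Let $\bar V$ be a data-independent upper bound on $V$. The choice $\bar V=G^2$ is always valid.

\begin{theorem}[Excess risk]\label{thm:risk}
Under Assumptions~\ref{ass:smooth}--\ref{ass:reg}, for every $K\ge1$ and $h\le1/(\Lambda L)$, either schedule in~\eqref{eq:noise} makes the release $(\eps,\delta)$-DP. Moreover:
\begin{enumerate}
\item[(a)] With tapered noise and $h=\min\big\{\frac1{\Lambda L},\ \big(\frac{R^2}{L\bar VKH_K}\big)^{1/3},\ \frac{R}{G\gamma K}\big\}$,
\[
\risk\lesssim\frac{\Lambda LR^2}{K}+\Big(\frac{L\bar VR^4H_K}{K^2}\Big)^{1/3}+GR\,\frac{\sqrt{d\log(1/\delta)}}{n\eps}.
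\]
\item[(b)] With constant noise, divide the third entry of the minimum by $\sqrt{H_K}$. Then the same bound holds with its last term multiplied by $\sqrt{H_K}$.
\item[(c)] Let $\mu>0$, and let $K\ge4$ be large enough that $h=\frac{2\log_2K}{\mu K}\le\frac1{\Lambda L}$. With tapered noise,
\[
\risk\lesssim\frac{\mu R^2}{K^2}+\frac{LV\log^3K}{\mu^2K^2}+\frac{G^2d\log(1/\delta)}{\mu n^2\eps^2}.
\]
\end{enumerate}
\end{theorem}

The first two terms in (a) are, up to the factor $\Lambda$, the non-private rate of~\cite{lz}. No choice of noise levels or orders avoids them.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $LR\ge G$ and $\delta\le c/n$. Fix any $K$, any rule for the orders, any $h\le1/(4L)$, and any noise levels for which $x_{K+1}$ is $(\eps,\delta)$-DP under Assumptions~\ref{ass:smooth}--\ref{ass:reg} with $\mu=0$. Then some such instance with $\|x_1-x^*\|\le R$ has
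\[
\risk\gtrsim\min\Big\{GR,\ \frac{LR^2}K+\Big(\frac{LG^2R^4}{K^2}\Big)^{1/3}+GR\,\frac{\sqrt d}{n\eps}\Big\}.
\]
\end{theorem}

\textbf{Comparison with DP-(S)GD.}
Treat $L,G,R$ as constants and let $\gamma\le1$. Every order reaches risk $O(\gamma)$ after $\widetilde O(\gamma^{-3/2})$ epochs. For SO and RR with $\psi=0$ we may take $\bar V=G^2/n$, and $\widetilde O(1/\gamma)$ epochs suffice. Both statements remain true when every epoch's iterate is published. Earlier PABI bounds certify this risk only for the last iterate, and only after $\Omega(n)$ epochs. For example, when $d=n$ and $\eps=1$, we need $\widetilde O(n^{3/4})$ epochs for any order. In the same regime the bound stated in~\cite{jswj} does not tend to zero.

\section{Leveraging Public Data}

Suppose that there are also $n$ public losses, whose average $F_{\rm pub}$ satisfies $\sup_x\|\nabla F(x)-\nabla F_{\rm pub}(x)\|\le\Delta$ for a known $\Delta\in(0,G]$. Privacy is required only for the private records.

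\subsection{Algorithms}

We use two instances of Algorithm~\ref{alg}. \emph{Private-only} training is the method of Theorem~\ref{thm:risk} with tapered noise. \emph{Public-only} training takes $n_k=0$ and $\sigma_k=0$. We run the first if $G\gamma\le\Delta$ and the second otherwise.

\subsection{Empirical Excess Risk Comparison}

\begin{theorem}\label{thm:public}
Under Assumptions~\ref{ass:smooth}--\ref{ass:reg}, for large enough $K$ and a suitable $h$, this rule is $(\eps,\delta)$-DP and attains
\[
\risk\lesssim R\min\{\Delta,G\gamma\}\quad(\mu=0),\qquad
\risk\lesssim\frac{\min\{\Delta,G\gamma\}^2}{\mu}\quad(\mu>0,\ R\text{ arbitrary}).
\]
Conversely, let $\delta\le c/n$. Every $(\eps,\delta)$-DP algorithm has worst-case risk at least a constant times these expressions, with $\sqrt d/(n\eps)$ in place of $\gamma$. This holds even on instances where Assumption~\ref{ass:dis} is satisfied with all $C_i^{(k)}\le n\Delta$.
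\end{theorem}

The proof is in Appendix~\ref{app:public}. The best bound stated in~\cite{jswj}, for interleaving public and private steps, is $\widetilde O(\gamma^{4/3})$ plus a dissimilarity term, and it assumes $\mu>0$. In that setting Theorem~\ref{thm:risk}(c) gives $O(\gamma^2)$ with no public data and no dissimilarity term.

\section{Conclusion}

With small steps, all the noise of an epoch protects every sample in it. As a result, private shuffled gradient methods have the same optimal excess risk as DP-SGD, and they need neither a secret order nor public data to reach it. Appendix~\ref{app:lim} lists what remains open.

\appendix

\section{Limitations}\label{app:lim}

As in~\cite{jswj}, the iterates inside an epoch must stay hidden, and the risk bounds concern $\eta\lesssim1/(nL)$. Larger steps may need fewer epochs, so we do not claim the gradient complexity of DP-SGD. We do not know whether the factor $\sqrt{H_K}$ in Theorem~\ref{thm:risk}(b) is necessary. Theorem~\ref{thm:public} is a worst-case statement, and public data may help more on particular instances. We report no experiments.

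\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

\textbf{Roadmap.} We first bound the progress of one epoch against an arbitrary comparison point. We then choose that point through a Moreau envelope of $\Phi$.

\subsection{Useful Facts}

Write $B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. A convex $L$-smooth $f$ satisfies (see \cite[Lemma~3.6]{lz})
\begin{equation}\label{eq:breg}
\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le B_f(x,y)\le\frac L2\|x-y\|^2 .
\end{equation}
Its gradient step is $1$-Lipschitz for $\eta\le2/L$, and so is the proximal map of any proper closed convex function. In particular, all iterates have finite second moments. Since $-\nabla F(x^*)\in\partial\psi(x^*)$, we also have $B_F(z,x^*)\le\Phi(z)-\Phi^*$.

\subsection{One Epoch Convergence}

\begin{lemma}\label{lem:one}
Let $hL\le1/4$. Let $z$ be a square-integrable function of $x_k$ with $\E\Phi(z)<\infty$, and put $t=\|x_{k+1}-z\|$. Then
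\begin{align*}
\E[\Phi(x_{k+1})-\Phi(z)]\le{}&\E\Big[\frac{\|z-x_k\|^2-(1+\mu h)t^2}{2h}+\Delta_kt+5h^2L^2(\Phi(z)-\Phi^*)\Big]\\
&+5h^2L(V+\Gamma_k)+2\eta d\sigma_k^2 .
\end{align*}
\end{lemma}

\begin{proof}
Drop the index $k$, and write $x=x_k$ and $x^+=x_{k+1}$. Define
\[
\widehat F=\frac1n\sum_i\ell_i,\quad \bar g=\frac1n\sum_i\nabla\ell_i(y_i),\quad \bar\xi=\frac\sigma n\sum_i\xi_i,\quad Q=\frac1n\sum_i\|\nabla\ell_i(y_i)-\nabla\ell_i(z)\|^2 .
\]
The point $x^+$ minimizes the $(\mu+1/h)$-strongly convex function $\psi+\langle\bar g+\bar\xi,\cdot\rangle+\|\cdot-x\|^2/(2h)$. Hence
\[
\psi(x^+)-\psi(z)+\langle\bar g+\bar\xi,x^+-z\rangle\le\frac{\|z-x\|^2-(1+\mu h)t^2-\|x^+-x\|^2}{2h}.
\]
Next, $\ell_i(x^+)-\ell_i(z)=\langle\nabla\ell_i(y_i),x^+-z\rangle+B_{\ell_i}(x^+,y_i)-B_{\ell_i}(z,y_i)$. Averaging over $i$ and using~\eqref{eq:breg} gives
\[
\widehat F(x^+)-\widehat F(z)\le\langle\bar g,x^+-z\rangle+L\|x^+-x\|^2+\frac Ln\sum_i\|y_i-x\|^2-\frac Q{2L}.
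\]
By Young's inequality,
\[
-\langle\bar\xi,x^+-z\rangle\le-\langle\bar\xi,x-z\rangle+h\|\bar\xi\|^2+\frac{\|x^+-x\|^2}{4h}.
\]
Here the first term has mean zero and the second has mean $\eta d\sigma^2$. Add the three inequalities. The coefficient of $\|x^+-x\|^2$ is $L-1/(4h)\le0$. Since $F-\widehat F$ is $\Delta$-Lipschitz, we obtain
\begin{equation}\label{eq:mid}
\E[\Phi(x^+)-\Phi(z)]\le\E\Big[\frac{\|z-x\|^2-(1+\mu h)t^2}{2h}+\Delta t+\frac Ln\sum_i\|y_i-x\|^2-\frac Q{2L}\Big]+\eta d\sigma^2 .
\end{equation}

It remains to bound the movement inside the epoch. The vector $(x-y_i)/\eta$ is the sum over $j<i$ of
\[
[\nabla\ell_j(y_j)-\nabla\ell_j(z)]+[\nabla\ell_j(z)-\nabla f_{\pi_j}(z)]+[\nabla f_{\pi_j}(z)-\nabla f_{\pi_j}(x^*)]+\nabla f_{\pi_j}(x^*)+\sigma\xi_j .
\]
Sum the five pieces separately. By Cauchy--Schwarz, Assumption~\ref{ass:dis} and~\eqref{eq:breg}, the first three sums have squared norms at most $(i-1)nQ$, $C_{i-1}^2$ and $2(i-1)nLB_F(z,x^*)$, where $C_0=0$. The fifth has mean square $(i-1)d\sigma^2$. The average of $i-1$ is at most $n/2$, so
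\[
\frac Ln\sum_i\E\|y_i-x\|^2\le5h^2L\Big(\frac{\E Q}2+\Gamma+L\,\E B_F(z,x^*)+V\Big)+\frac52hL\,\eta d\sigma^2 .
\]
Insert this in~\eqref{eq:mid}, and use $\frac52h^2L\le\frac1{2L}$, $\frac52hL\le1$ and $B_F(z,x^*)\le\Phi(z)-\Phi^*$.
\end{proof}

\subsection{Convergence Across $K$ Epochs}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Define $M_{K+1}=\Phi-\Phi^*$ and, for $k\le K$,
\[
M_k(x)=\min_z\Big\{\Phi(z)-\Phi^*+\frac{\theta_k}{2h}\|z-x\|^2\Big\}.
\]
Fix $k$, write $\theta=\theta_k$, and let $z$ attain $M_k(x_k)$. Then $z$ is a $1$-Lipschitz function of $x_k$, and
\begin{equation}\label{eq:env}
0\le\Phi(z)-\Phi^*\le M_k(x_k)\le\frac{\theta}{2h}\|x_k-x^*\|^2 .
\end{equation}
So Lemma~\ref{lem:one} applies to $z$. Let $t=\|x_{k+1}-z\|$.

For $k<K$, the weights satisfy $\theta_{k+1}(1-\theta)=(1+\mu h)\theta$. Use the point $\theta x_{k+1}+(1-\theta)z$ in the minimum that defines $M_{k+1}(x_{k+1})$. As $\Phi$ is $\mu$-strongly convex,
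\begin{align*}
M_{k+1}(x_{k+1})&\le\Phi(z)-\Phi^*+\theta\big(\Phi(x_{k+1})-\Phi(z)\big)-\frac\mu2\theta(1-\theta)t^2+\frac{\theta_{k+1}(1-\theta)^2}{2h}t^2\\
&=\Phi(z)-\Phi^*+\theta\Big(\Phi(x_{k+1})-\Phi(z)+\frac{(1-\theta)t^2}{2h}\Big).
\end{align*}
The last expression is also an upper bound for $k=K$, since $\theta_K=1$. Take expectations and apply Lemma~\ref{lem:one}. The terms that contain $t$ add up to
\[
\theta\Big(\Delta_kt-\frac{\theta+\mu h}{2h}t^2\Big)\le\frac{h\Delta_k^2}{2(1+\mu h/\theta)}=\frac{h\Delta_k^2}{2(1+\mu h)^{K+1-k}} .
\]
Together with~\eqref{eq:env}, this gives
\begin{align*}
\E M_{k+1}(x_{k+1})\le{}&(1+5h^2L^2\theta_k)\,\E M_k(x_k)\\
&+\theta_k\big(5h^2L(V+\Gamma_k)+2\eta d\sigma_k^2\big)+\frac{h\Delta_k^2}{2(1+\mu h)^{K+1-k}} .
\end{align*}
Now $\prod_k(1+5h^2L^2\theta_k)\le\exp(5h^2L^2H_K)\le e^{5/16}<2$ and $M_1(x_1)\le\theta_1R^2/(2h)$. Unrolling the recursion proves the bound. The final claim follows from $\sum_{r=1}^Kh(1+\mu h)^{-r}\le\min\{hK,1/\mu\}$.
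\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $q=1+\mu h$. Then $x_{k+1}=(x_k-ha-\eta\sigma\sum_i\xi_i^{(k)})/q$ and $x^*=0$. Summing the geometric series for the mean and the variance gives
\[
\risk=\frac\mu2\E\|x_{K+1}\|^2=\frac{\|a\|^2}{2\mu}(1-q^{-K})^2+\eta d\sigma^2\,\frac{1-q^{-2K}}{2(2+\mu h)} .
\]
Finally, $q^K\ge2$ and $2+\mu h\le3$.
\end{proof}

\section{Private Shuffled Gradient Methods}\label{app:private}

\subsection{Privacy Analysis}

Let $\xi=(\xi_1,\dots,\xi_N)$ consist of independent $\mathcal N(0,I_d)$ vectors. A shift $u=(u_1,\dots,u_N)$ is \emph{predictable} if each $u_i$ is a measurable function of $\xi_1,\dots,\xi_{i-1}$. We write $\|u\|^2=\sum_i\|u_i\|^2$. The next lemma is a standard discrete Girsanov argument.

\begin{lemma}[Cost of a shift]\label{lem:shift}
Let $u$ be predictable with $\|u\|\le A+B\sqrt W$, where $A,B\ge0$ are constants and $W\ge0$ satisfies
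\begin{equation}\label{eq:mgf}
\E e^{tW}\le e^{2td}\qquad(0\le t\le1/4).
\end{equation}
If $\tau\in(0,1]$ and $4\alpha B\le\tau$, then $D_\alpha(\xi+u\|\xi)\le(1+\tau)^2\alpha A^2/2+4\alpha dB^2/\tau$.
\end{lemma}

\begin{proof}
The map $\xi\mapsto\xi+u(\xi)$ translates each block by a function of the earlier blocks. It is therefore a bijection, and it preserves Lebesgue measure by Fubini's theorem. So the density of the shifted vector at $\xi+u(\xi)$ equals the Gaussian density at $\xi$. With $\beta=\alpha-1$, $p=1+\tau$ and $q=p/\tau$, this gives
\[
e^{\beta D_\alpha}=\E e^{\beta\langle\xi,u\rangle+\beta\|u\|^2/2}
=\E\Big[e^{\beta\langle\xi,u\rangle-p\beta^2\|u\|^2/2}\cdot e^{\beta(p\beta+1)\|u\|^2/2}\Big].
\]
The $p$-th power of the first factor has mean one, as one sees by integrating out $\xi_N,\dots,\xi_1$ in turn. We have $1/p+1/q=1$, $p\beta+1\le p\alpha$ and $\|u\|^2\le pA^2+qB^2W$. H\"older's inequality therefore yields
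\[
D_\alpha\le\frac{p^2\alpha A^2}2+\frac1{q\beta}\log\E e^{tW},\qquad t=\frac{pq^2\alpha\beta B^2}2\le\frac{4\alpha^2B^2}{\tau^2}\le\frac14 .
\]
By~\eqref{eq:mgf}, the second term is at most $pq\alpha dB^2\le4\alpha dB^2/\tau$.
\end{proof}

The following construction is the main step.

\begin{lemma}[Forecasting shift]\label{lem:forecast}
For the two iterations of Theorem~\ref{thm:epoch}, there is a predictable $u$ such that the primed iteration driven by $\xi+u$ ends at the same point as the unprimed iteration driven by $\xi$. It satisfies
\[
\|u\|\le\frac{2G(1+4hL)}{\sigma\sqrt n}+4\eta L\sqrt{H_n}\sqrt W,
\]
where $W$ obeys~\eqref{eq:mgf} and does not depend on the starting point.
\end{lemma}

\begin{proof}
\textbf{Step 1: the shift.}
Let $y_i$ be the unprimed iterates, and let $v=g_j-g_j'$. The map $v$ is $2L$-Lipschitz and has norm at most $2G$. The vector to be hidden is $v(y_j)$. At step $i$ our forecast of it is $v_i=v(y_{\min(i,j)})$, and $r_i=n+1-i$ steps remain. Define
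\[
b_1=0,\qquad a_i=\frac{v_i-b_i}{r_i},\qquad b_{i+1}=b_i+a_i .
\]
Each $b_{i+1}$ is a convex combination of $b_i$ and $v_i$, so $\|b_i\|\le2G$. Since $r_n=1$, we have $b_{n+1}=v_n=v(y_j)$. Put
\[
w_i=\ind\{i>j\}v(y_j)-b_i,\qquad \tilde y_i=y_i+\eta w_i,\qquad \sigma u_i=a_i-\big(g_i'(\tilde y_i)-g_i'(y_i)\big).
\]
Then $u_i$ depends only on $y_1,\dots,y_i$, so $u$ is predictable. Also $w_{i+1}-w_i=g_i(y_i)-g_i'(y_i)-a_i$, which gives
\[
\tilde y_{i+1}=\tilde y_i-\eta\big(g_i'(\tilde y_i)+\sigma(\xi_i+u_i)\big).
\]
Thus $\tilde y$ is the primed iteration driven by $\xi+u$. As $w_1=w_{n+1}=0$, it has the same first and last point as $y$. Finally, $\|w_i\|\le4G$ implies
\begin{equation}\label{eq:ui}
\sigma\|u_i\|\le\|a_i\|+4\eta LG .
\end{equation}

\textbf{Step 2: a formula for $a_i$.}
For $i<n$ the recursion reads $b_{i+1}/r_{i+1}=b_i/r_i+v_i/(r_ir_{i+1})$. Since $\sum_{l<i}1/(r_lr_{l+1})=1/r_i-1/n$, it follows that
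\[
a_i=\frac{v_i}n+\sum_{l<i}\frac{v_i-v_l}{r_lr_{l+1}} .
\]
The points $y_{\min(l,j)}$ and $y_{\min(i,j)}$ are $s\le i-l$ steps apart, where $s$ is deterministic. If $s\ge1$, let $\chi_{l,i}$ be the norm of the sum of the $s$ noise vectors between them, divided by $\sqrt s$. If $s=0$, let $\chi_{l,i}=\|\xi_1\|$. In both cases $\chi_{l,i}^2$ has the $\chi^2_d$ distribution, and
\[
\|v_i-v_l\|\le2\eta L\big(G(i-l)+\sigma\sqrt{i-l}\,\chi_{l,i}\big).
\]
Use $i-l\le r_{l+1}$ and $\sum_{l<i}1/r_l\le\log(n/r_i)$. With $c_l=1/(r_l\sqrt{r_{l+1}})$ we get
\begin{equation}\label{eq:ai}
\|a_i\|\le\frac{2G}n+2\eta LG\log\frac n{r_i}+2\eta L\sigma\sum_{l<i}c_l\chi_{l,i}.
\end{equation}

\textbf{Step 3: summing the squares.}
The inequality $\frac1{(r+1)\sqrt r}\le\frac2{\sqrt r}-\frac2{\sqrt{r+1}}$ gives $\sum_{l<i}c_l\le2/\sqrt{r_i}$. By Cauchy--Schwarz,
\[
\sum_{i=1}^n\Big(\sum_{l<i}c_l\chi_{l,i}\Big)^2\le4H_nW,\qquad\text{where}\quad W=\frac1{4H_n}\sum_{i=1}^n\frac2{\sqrt{r_i}}\sum_{l<i}c_l\chi_{l,i}^2 .
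\]
The coefficients in $W$ are nonnegative and sum to at most one. Jensen's inequality gives $\E e^{tW}\le(1-2t)^{-d/2}\le e^{2td}$ for $0\le t\le1/4$, with no need for independence. Moreover, $\sum_i\log^2(n/r_i)\le\int_0^n\log^2(n/r)\,dr=2n$. Apply Minkowski's inequality to~\eqref{eq:ui} and~\eqref{eq:ai}:
\[
\sigma\|u\|\le\frac{2G}{\sqrt n}+(4+2\sqrt2)\eta LG\sqrt n+4\eta L\sigma\sqrt{H_nW}.
\]
The claim follows from $4+2\sqrt2\le8$ and $h=n\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:epoch}]
By Lemma~\ref{lem:forecast}, $y_{n+1}$ and $y'_{n+1}$ are the images of $\xi+u$ and $\xi$ under the same map. Apply the data processing inequality and Lemma~\ref{lem:shift}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Start at $0$ and let $g_i=g_i'=0$ for $i<n$. If $g_n=-g_n'$ is a constant vector of norm $G$, the outputs are Gaussians with covariance $n\eta^2\sigma^2I_d$ whose means are $2\eta G$ apart. This gives the first claim.

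For the second, let $a=\min\{\eta L,G/(\sigma\sqrt d)\}\le1/8$. Take $g_n'=0$ and $g_n(y)=a\sigma\sin(y/(\eta\sigma))$, applied coordinatewise. This is an $L$-Lipschitz gradient field of norm at most $G$. After division by $\eta\sigma$, each output has independent coordinates. They are distributed as $Z=Y-a\sin Y+\zeta$ and $Z'=Y+\zeta$ respectively, where $Y\sim\mathcal N(0,n-1)$ and $\zeta\sim\mathcal N(0,1)$ are independent. By Taylor's theorem,
\[
\E\cos Z-\E\cos Z'\ge e^{-1/2}\Big(a-\frac{a^2}2\Big)\E\sin^2Y\ge0.24\,a,
\]
because $\E\sin^2Y\ge(1-e^{-2})/2$. By Pinsker's inequality, each coordinate contributes at least $(0.24a)^2/2\ge a^2/40$ to the KL divergence, which is at most $D_\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Condition on the orders, whose law does not depend on the data. Put $\Sigma=\frac{G^2}n\sum_k\sigma_k^{-2}$.

Let $m=K$. The proximal step is post-processing. Theorem~\ref{thm:epoch} with $\tau=1$ and composition give the bound $32\alpha\Sigma+64\alpha Kd\eta^2L^2H_n$.

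Let $m=1$. We use Lemma~\ref{lem:forecast} for the last epoch, and the forward argument of~\cite[Theorem~35]{fmtt} for the others. Let $\mathcal A$ and $\mathcal A'$ map the noise of all epochs to the output on adjacent datasets $\mathsf D$ and $\mathsf D'$. Let $\mathcal B$ be the hybrid that uses $\mathsf D$ in epochs $k<K$ and $\mathsf D'$ in epoch $K$. Lemma~\ref{lem:forecast} gives a predictable $u$, supported on epoch $K$, with
\[
\mathcal A(\xi)=\mathcal B(\xi+u(\xi)),\qquad\|u\|\le4\sqrt\Sigma+4\eta L\sqrt{H_nW}.
\]

Now take any noise sequence $\zeta$. Run $\mathcal B$ with $\zeta$, and run $\mathcal A'$ with $\zeta+u'$, where $u'$ is defined as follows. In epoch $1$ it is zero. At each later step, compare the two points after their gradient steps and before the common noise is added. Choose the shift to move the second point toward the first by $2\eta G/n$, or all the way if they are closer. This shift is predictable. It has norm at most $2G/(n\sigma_k)$ at each step of epoch $k$, so $\|u'\|\le2\sqrt\Sigma$.

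Let $j_k$ be the position of the differing record in epoch $k$. Gradient and proximal steps do not increase the distance between the runs, except that step $j_k$ of an epoch $k<K$ may add $2\eta G$. By induction, the distance after step $i$ of epoch $k$ is at most
\[
2\eta G\big(\ind\{k>1\}(1-i/n)+\ind\{k<K,\ i\ge j_k\}\big).
\]
This is zero for $k=K$ and $i=n$, so $\mathcal B(\zeta)=\mathcal A'(\zeta+u'(\zeta))$.

The total shift $u(\xi)+u'(\xi+u(\xi))$ is predictable and turns $\mathcal A'$ into $\mathcal A$. Apply Lemma~\ref{lem:shift} with $A=6\sqrt\Sigma$, $B=4\eta L\sqrt{H_n}$ and $\tau=1$. It gives the bound $72\alpha\Sigma+64\alpha d\eta^2L^2H_n$.
\end{proof}

\subsection{Computing the Empirical Excess Risk}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
\textbf{Privacy.} Take $\alpha=1+2\lambda/\eps\le3\lambda/\eps$. Both schedules have $\frac{G^2}n\sum_k\sigma_k^{-2}=\eps^2/(900\lambda)$. The condition $h\le1/(\Lambda L)$ implies $hL\le1/(4\sqrt{H_K})$ and
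\[
\eta^2L^2H_n\le\frac{\eps^2}{48^2\lambda(md+\lambda)} .
\]
Hence $16\alpha\eta L\sqrt{H_n}\le1$, and Lemma~\ref{lem:privacy} gives $\rho\le216\eps\,(1/900+1/48^2)<\eps/2$. Conversion to $(\eps,\delta)$-DP adds $\lambda/(\alpha-1)=\eps/2$.

\textbf{Parts (a) and (b).} With tapered noise, the noise term of Theorem~\ref{thm:conv} equals
\begin{equation}\label{eq:taper}
3600\,G^2\gamma^2h\Big(\sum_k\sqrt{\theta_k}\Big)^2 .
\end{equation}
Since $\sum_k\sqrt{\theta_k}\le2\sqrt K$, we get
\[
\risk\lesssim\frac{R^2}{hK}+h^2L\bar VH_K+hKG^2\gamma^2 .
\]
With constant noise the last term has an extra factor $H_K$. Substituting the stated $h$ proves both parts.

\textbf{Part (c).} Here $\mu h\le1$, so $1+\mu h\ge2^{\mu h}$ and $\theta_{K+1-r}\le\mu h/(2^{\mu hr}-1)$. Therefore $\theta_1/h\le\mu/(K^2-1)$, and
\[
\sum_k\sqrt{\theta_k}\le\sqrt{\mu h}\int_0^\infty\frac{dr}{\sqrt{2^{\mu hr}-1}}=\frac{\pi}{\sqrt{\mu h}\,\log2}.
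\]
So~\eqref{eq:taper} is $O(G^2\gamma^2/\mu)$. The remaining term is at most $10h^2LVH_K$.
\end{proof}

\subsection{Lower Bound}

We use the following result. Its condition on $\delta$ is written as $\delta=o(1/k)$ in the original.

\begin{lemma}[{\cite[Section~5.1]{bst}}]\label{lem:bst}
There is an absolute constant $c>0$ with the following property for $\eps\le1$ and $\delta\le c/k$. Suppose that an $(\eps,\delta)$-DP algorithm maps $k$ vectors in the unit ball of $\R^d$, with mean $\bar a$, to a point $x$ of that ball. Then on some input,
$\E[\|\bar a\|-\langle x,\bar a\rangle]\ge c\min\{1,\sqrt d/(k\eps)\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Translate so that $x_1=0$. Lemma~\ref{lem:bst}, with linear losses on the ball of radius $R$, gives the lower bound $cGR\min\{1,\sqrt d/(n\eps)\}$. For the other terms we use two instances that depend on one coordinate only, so we describe them on $\R$. In each, all losses are equal, so the orders play no role.

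\textbf{Small steps.} Let $f_i(x)=-ax$ with $a=\min\{G,R/(2hK)\}$, and let $\psi$ be the indicator of $[-R,R]$. Compare with the run that has $a=0$ and the same noise. That run has mean zero by symmetry, and the two outputs differ by at most $ahK\le R/2$. Therefore
\begin{equation}\label{eq:small}
\risk=a(R-\E x_{K+1})\ge\min\Big\{\frac{GR}2,\frac{R^2}{4hK}\Big\}.
\end{equation}

\textbf{Large steps.} Suppose that $hLK\ge1/4$. Let $\phi$ be the Huber function with $\phi(0)=0$ whose derivative is $Lx$ clipped to $[-G/2,G/2]$. Take $f_i(x)=\phi(x)+Gx/2$ and $\psi(x)=-Gx/2$. Then $\Phi=\phi$ and $x^*=0$.

Number all steps by $t=0,\dots,T-1$, where $T=nK$. Let $b_t=(t\bmod n)\eta G/2$, and let $w_t$ be the iterate before step $t$ plus $b_t$. The proximal step adds exactly $hG/2$. Hence $w_0=0$, $w_T=x_{K+1}$, and
\[
w_{t+1}=w_t-\eta\phi'(w_t-b_t)+\zeta_t
\]
with independent centered Gaussians $\zeta_t$. The right side is nondecreasing in both $w_t$ and $b_t$. Comparison with the symmetric process in which every $b_t$ is zero shows that $\E w_t\ge0$.

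Since $Lb_t\le G/2$, we have $|\phi'(w-b_t)+Lb_t|\le L|w|$. Using also Jensen's inequality for $\zeta_t$,
\begin{align}
\E w_{t+1}&\ge\E w_t+\eta Lb_t-\eta L\,\E|w_t|,\label{eq:w1}\\
\E|w_{t+1}|&\ge\E|w_t|-\eta Lb_t-\eta L\,\E|w_t|.\label{eq:w2}
\end{align}
Consider the last $N=\lfloor1/(4hL)\rfloor$ epochs. Here $1\le N\le K$ and $1/8\le NhL\le1/4$. Over their steps, let $M=\max_t\E|w_t|$ and
\[
S=\eta L\sum_tb_t=NhL\cdot\frac{(n-1)\eta G}4\ge\frac{hG}{64}.
\]
Summing~\eqref{eq:w2} from the maximizing time gives $M\le\E|w_T|+S+M/4$. Summing~\eqref{eq:w1} over all $N$ epochs gives $\E|w_T|\ge S-M/4$. Together these imply $\E|w_T|\ge S/2$. By Jensen's inequality,
\begin{equation}\label{eq:large}
\risk=\E\phi(|w_T|)\ge\phi(hG/128)=2^{-15}h^2LG^2 .
\end{equation}

\textbf{Combining the instances.} If the minimum in~\eqref{eq:small} is $GR/2$, we are done. Otherwise $hLK>LR/(2G)\ge1/2$, so~\eqref{eq:large} applies. The worst-case risk is then at least a constant times
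\[
\max\Big\{\frac{R^2}{hK},\,h^2LG^2\Big\}\ge\max\Big\{\frac{4LR^2}K,\ \Big(\frac{LG^2R^4}{K^2}\Big)^{1/3}\Big\}.
\]
This uses $h\le1/(4L)$ and the geometric mean with weights $2/3$ and $1/3$. The worst of the three instances proves the theorem.
\end{proof}

\section{Private Shuffled Gradient Methods with Public Data}\label{app:public}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
\textbf{Upper bound.} For private-only training, take $K$ large in Theorem~\ref{thm:risk}(a) or (c). Public-only training never reads the private data. It has $\Delta_k=\Delta$ and $V+\Gamma_k\lesssim G^2$. As $K\to\infty$, Theorem~\ref{thm:conv} with $h=R/(\Delta K)$ gives $\risk\le2R\Delta+o(1)$. For $\mu>0$, the choice $h=2\log_2K/(\mu K)$ gives $\risk\le\Delta^2/\mu+o(1)$.

\textbf{Lower bound.} Let $x_1=0$, let all public losses be zero, and let $k=\lceil n\Delta/G\rceil\le n$. Given $a_1,\dots,a_k$ in the unit ball, set $f_i(x)=-\frac{n\Delta}k\langle a_i,x\rangle$ for $i\le k$, and $f_i=0$ otherwise. These losses are $G$-Lipschitz, and every partial sum of their gradients has norm at most $n\Delta$. Also $F(x)=-\Delta\langle\bar a,x\rangle$. An algorithm that is private for these instances is private as a function of $(a_1,\dots,a_k)$.

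Put $s=\Delta\min\{1,\sqrt d/(k\eps)\}$. If $k=1$ then $s=\Delta$, and if $k\ge2$ then $k\le2n\Delta/G$. In both cases
\[
s\ge\frac12\min\Big\{\Delta,\frac{G\sqrt d}{n\eps}\Big\}.
\]
For $\mu=0$, let $\psi$ be the indicator of the ball of radius $R$. Lemma~\ref{lem:bst} gives risk at least $cRs$ on some input.

For $\mu>0$, let $\psi=\frac\mu2\|\cdot\|^2$. An output $x$ has excess risk $\frac{\Delta^2}{2\mu}\|\hat a-\bar a\|^2$, where $\hat a=\mu x/\Delta$. Let $e$ be a unit vector with $\langle e,\hat a\rangle=\|\hat a\|$. Then $\|\bar a\|-\langle e,\bar a\rangle\le2\|\hat a-\bar a\|$. Lemma~\ref{lem:bst}, applied to $e$, and Jensen's inequality give risk at least $c^2s^2/(8\mu)$ on some input.
\end{proof}

\end{document}
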